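# Tweedie's formulae in every dimension: Gaussian, Wishart, and nothing else

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tweedie's formula recovers the posterior mean of the data from the score of the noisy distribution, whatever the prior. Under squared Bessel noise this remains possible if the derivative of the score is also used. We determine all reversible elliptic diffusions, in any dimension, whose posterior mean is a function of the score and its Jacobian. The process may be killed at the boundary of its state space, but not reflected. Up to a change of coordinates and a Doob transform, these diffusions are exactly the products of a Gaussian process with Wishart processes on Euclidean Jordan algebras. If the Jacobian is not allowed, only the Gaussian factor survives. No algebraic structure is assumed: the formula itself forces the carré du champ to be a Jordan product.

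## 1. Introduction

A diffusion generative model [14] corrupts a data point $X_0$ by a forward process
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,$$
and learns the score $s(t,x)=\nabla\log p(t,x)$ of $X_t$ in order to run the process backwards. A second central object is the denoiser $\mathbb E(X_0\mid X_t=x)$. It is used for guidance and for inverse problems, and it is the rule that empirical Bayes methods try to estimate. For Brownian motion, Tweedie's formula [5, 12] links the two objects for every prior:
$$\mathbb E(X_0\mid X_t=x)=x+t\,s(t,x).\tag{1.1}$$

Tang, Touzi, Zhang and Zhou [15] seek counterparts of (1.1) when $\sigma$ depends on the state. They treat geometric Brownian motion (GBM) and the squared Bessel (BESQ), Cox–Ingersoll–Ross (CIR), constant elasticity of variance (CEV) and Bessel processes. In each case they write the score as $\mathbb E(g(t,x,X_0)\mid X_t=x)$ with an explicit $g$.

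Some such $g$ exists for every diffusion, namely the score of the transition density. But when $g$ entangles $x$ with $X_0$, it does not deliver the denoiser. The empirical Bayes example in [15], for instance, gives the posterior mean of $\sqrt u\coth\sqrt{uz}$, where $z$ is the observation, rather than that of the parameter $u$.

For BESQ of dimension $\alpha$, the denoiser can be recovered at the price of one derivative [3]:
$$\mathbb E(X_0\mid X_t=x)=x(1+2ts)^2+4t^2x\,\partial_xs+(4-\alpha)t(1+2ts).\tag{1.2}$$
After a deterministic change of space and time, every model in [15] obeys (1.1) or (1.2). This raises the question of which other forward processes do the same, once the noise is allowed to couple the coordinates.

**Contributions.** Theorem 4.1 answers this question for reversible diffusions in every dimension. The building blocks are listed in Table 1, and every example is a Doob transform of a product of them. The theorem assumes nothing about how the denoiser depends on the score and its Jacobian, and nothing about the shape of the coefficients or of the state space.

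The diffusion coefficient is classified even without reversibility (Proposition 4.2). This rules out, for every drift, Wright–Fisher noise on a simplex of dimension at least two, noise on spheres and hyperbolic spaces of dimension at least two, and Heston noise.

**Table 1.** The irreducible models. The parameters $r,\beta$ are defined in Section 3.2.

| Process | State space | $r$ | $\beta$ | Order |
|---|---|---|---|---|
| Brownian, Ornstein–Uhlenbeck | $\mathbb R$ | – | – | 1 |
| BESQ, CIR | $(0,\infty)$ | 1 | – | 2 |
| Matrix Wishart | positive semidefinite $r\times r$ matrices of fixed rank over $\mathbb R,\mathbb C,\mathbb H$ | $\ge2$ | 1, 2, 4 | 2 |
| Lorentz Wishart | interior or punctured boundary of the forward light cone in $\mathbb R^{\beta+2}$ | 2 | $\ge1$ | 2 |
| Exceptional Wishart | positive semidefinite $3\times3$ octonion matrices of fixed rank | 3 | 8 | 2 |

**Related Works.** Raphan and Simoncelli [11] and Torres [17] express posterior means through linear operators acting on the marginal density, and Torres characterizes when such an operator exists. These operators are usually nonlocal. We ask when they are differential operators of order two. The commutator condition in Proposition 2.2 is modelled on the ad-conditions that Duistermaat and Grünbaum [4] introduced in one dimension.

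The objects that appear in our answer are known. Wishart processes are due to Bru [1] and were extended to symmetric cones in [2]. The operator in their Tweedie formula is a form of the Bessel operator of [6, 8]. The passage from $\mathfrak{sl}_2$ relations to Jordan algebras goes back to Tits [16]. Mendes and Radeschi [9] attach Jordan algebras to the quadratic invariants of foliations of Euclidean space, and Meng [10] studies mechanical systems built from Jordan algebras. What is new here, to our knowledge, is the converse: a Tweedie formula on an arbitrary manifold forces all of this structure.

**Organization of the Paper.** Section 2 defines Tweedie formulae of finite order and turns them into a condition on commutators. Section 3 derives the formulae for the models. Section 4 proves that there are no others. Section 5 concludes.

## 2. Diffusions and Tweedie's formulae of finite order

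Let $M$ be a connected smooth manifold of dimension $d$, for example an open subset of $\mathbb R^d$. Let $L$ be an elliptic diffusion generator on $M$ with smooth, time-independent coefficients. The inverse of $\sigma\sigma^\top$ is a Riemannian metric, and $L$ equals $\frac12\Delta$ plus a vector field. We write $\Gamma(f,g)=\nabla f\cdot\nabla g$ for the carré du champ.

Let $X$ be the minimal diffusion generated by $L$, which is killed if it leaves every compact set. Its transition density $q_t(z,x)$ with respect to volume is smooth and positive. Priors are compactly supported throughout.

**Definition 2.1.** A smooth map $T:M\to\mathbb R^N$ *admits a Tweedie formula of order $m$* if, for every $t>0$ and $x\in M$, the vector $\mathbb E(T(X_0)\mid X_t=x)$ depends on the prior only through the derivatives of $\log p(t,\cdot)$ at $x$ of orders $1,\dots,m$.

This property does not depend on the coordinates or on the smooth reference measure. It is also preserved by *Doob transforms*
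$$q_t(z,x)=e^{-\lambda t}q_t^0(z,x)\,h(x)/h(z),\qquad h>0.$$
Indeed, a prior $\pi$ for $q$ and the prior proportional to $\pi/h$ for $q^0$ give the same posterior, and their scores differ by $\nabla\log h$.

We call $X$ *reversible* if $L=\frac12\Delta+\nabla\log w$ for a smooth $w>0$. Otherwise we set $w=1$. Define
$$A=w^{-1}L^*w,\qquad S_t\varphi(x)=w(x)^{-1}\int \varphi(z)w(z)q_t(z,x)\,dz.$$
For $\varphi\in C_c^\infty(M)$, the function $S_t\varphi$ is smooth on $[0,\infty)\times M$ and satisfies $\partial_tS_t\varphi=AS_t\varphi=S_tA\varphi$. A prior proportional to $w\varphi$ has marginal proportional to $wS_t\varphi$, and the posterior mean of $f$ is $S_t(f\varphi)/S_t\varphi$.

In the reversible case $A=\frac12\Delta-V$ with $V=\Delta w/(2w)$, and $S_t$ is the semigroup of the Friedrichs extension of $A\le0$ on $L^2(M)$.

**Proposition 2.2.** *Suppose that $f:M\to\mathbb R$ admits a Tweedie formula of order $m$.*

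*(i) For each $(t,x)$ there are numbers $c_\gamma$ such that $S_t(f\varphi)(x)=\sum_{|\gamma|\le m}c_\gamma\partial^\gamma S_t\varphi(x)$ for all $\varphi\in C_c^\infty(M)$.*

*(ii) Every iterated commutator $\operatorname{ad}_A^kf$ is a differential operator of order at most $m$.*

*Proof.* Suppose that the $m$-jet of $S_t\varphi$ vanishes at $x$. Write $\varphi=\varphi_1-\varphi_2$ with nonzero, nonnegative $\varphi_i\in C_c^\infty(M)$. Then $S_t\varphi_1$ and $S_t\varphi_2$ have the same $m$-jet at $x$. The two posterior means of $f$ therefore agree, so $S_t(f\varphi)(x)=0$. Linear algebra gives (i).

Fix $x$ and choose test functions whose $m$-jets at $x$ form a basis. The same holds for their images under $S_t$ when $t$ is small. By Cramer's rule, $c_\gamma$ is then smooth in $t$ up to $t=0$. Expand (i) as a formal power series in $t$ and apply it to the formal series $\varphi=e^{-tA}\psi$. It follows that
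$$e^{tA}fe^{-tA}\psi(x)=\sum_k\frac{t^k}{k!}(\operatorname{ad}_A^kf)\psi(x)$$
depends only on the $m$-jet of $\psi$ at $x$. ∎

We will use principal symbols, which are functions of $(x,\eta)\in T^*M$, polynomial in $\eta$. Commutators correspond to the bracket $\{F,G\}=\partial_\eta F\,\partial_xG-\partial_xF\,\partial_\eta G$. The operator $\delta=\{\frac12|\eta|^2,\cdot\}$ differentiates along the geodesic flow and is a derivation of the bracket. For functions on $M$,
$$\delta f=\nabla f\cdot\eta,\qquad \delta^2f=\operatorname{Hess}f(\eta,\eta),\qquad \{\delta f,g\}=\Gamma(f,g).$$

Let $\mathcal P_m=\{f:\delta^{m+1}f=0\}$. Its elements are polynomials of degree at most $m$ in every system of normal coordinates. Since $M$ is connected, they are determined by their $m$-jet at one point, so $\dim\mathcal P_m<\infty$. If $\operatorname{ad}_A^{m+1}f$ has order at most $m$, then $f\in\mathcal P_m$.

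## 3. Tweedie's Formulae for the Models

### 3.1. Gaussian Processes

Let $dY_t=-\Theta Y_t\,dt+dW_t$ on $\mathbb R^n$, with $\Theta$ symmetric and positive semidefinite. Put $\Sigma_t=\int_0^te^{-2s\Theta}ds$. Then
$$z\,q_t(z,y)=e^{t\Theta}(y+\Sigma_t\nabla_y)\,q_t(z,y).$$
Thus affine functions admit a formula of order one. Applying the identity twice, quadratic polynomials admit a formula of order two.

### 3.2. Symmetric Cones

We recall standard facts from [6, 13]. A real Jordan algebra has a commutative product $u\circ v=\ell(u)v$ with $[\ell(u),\ell(u^2)]=0$. Powers in it are associative. Put
$$P(u,v)=\ell(u)\ell(v)+\ell(v)\ell(u)-\ell(u\circ v),\qquad P(u)=P(u,u).$$
Then $\ell(u)P(u)=P(u,u^2)$. For matrices over $\mathbb R,\mathbb C,\mathbb H$, we have $P(u)v=uvu$.

An idempotent $c$ splits the algebra into the eigenspaces $J_0,J_{1/2},J_1$ of $\ell(c)$. The spaces $J_0$ and $J_1$ are subalgebras, $J_1\circ J_{1/2}\subset J_{1/2}$, and
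$$P(J_i,J_k)J_j\subset J_{i-j+k},\tag{3.1}$$
where spaces with other indices are zero.

A finite-dimensional unital Jordan algebra is *Euclidean* if a sum of squares vanishes only when each element does. It is a direct sum of simple ones, which correspond to the last four rows of Table 1.

A simple Euclidean algebra $J$ has a unit $e$, a rank $r$, off-diagonal Peirce spaces of dimension $\beta$, a trace and a determinant. We use the inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$, for which each $\ell(u)$ is symmetric, and we set
$$\alpha_*=2\dim J/r=2+\beta(r-1).$$
The cone of squares is self-dual. Let $G$ be the connected group whose Lie algebra $\mathfrak g$ is generated by the $\ell(u)$. This Lie algebra contains all derivations of $J$. The nonzero $G$-orbits in the cone are the sets $\Omega_k$ of elements of rank $k=1,\dots,r$. Each contains an idempotent, and the tangent space of $\Omega_k$ at $\xi$ is $J\circ\xi$.

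### 3.3. Wishart Processes

Let $\theta$ belong to the cone of squares, and assume that
$$k=r\ \text{ and }\ \alpha\ge\alpha_*,\qquad\text{or}\qquad k<r\ \text{ and }\ \alpha=k\beta.\tag{3.2}$$
The Wishart generator is defined by
$$\mathcal G e^{\langle z,\xi\rangle}=\big(2\langle\xi,z^2-\theta\circ z\rangle+\alpha\operatorname{tr}z\big)e^{\langle z,\xi\rangle}.$$
We identify $u\in J$ with the function $\langle u,\xi\rangle$, so that $\Gamma(u,v)=4u\circ v$. For $J=\mathbb R$, this is the CIR generator under Feller's condition.

**Proposition 3.1.**

*(i) $\mathcal G$ restricts to a reversible elliptic generator on $\Omega_k$, whose minimal diffusion is never killed.*

*(ii) If $\theta=0$, then $\operatorname{ad}_{\mathcal G}^3u=0$ for all $u\in J$, and $\operatorname{ad}_{\mathcal G}^2e=4\mathcal G$.*

*(iii) The map $\xi$ admits a Tweedie formula of order two. Suppose that $\theta=0$ and $k=r$. Let $s$ be the score with respect to Lebesgue measure, and let $(e_i)$ be an orthonormal basis of $J$. Then*
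$$\mathbb E(X_0\mid X_t=\xi)=P(e+2ts)\xi+4t^2\sum_{i,j}\partial_is_j\,P(e_i,e_j)\xi+(2\alpha_*-\alpha)t(e+2ts).\tag{3.3}$$

*Proof.* (i) By Gindikin's theorem [6, Chapter VII], under (3.2) there is a measure $\mu$ with a smooth positive density on $\Omega_k$ whose Laplace transform is $(\det\zeta)^{-\alpha/2}$ for $\zeta\in\Omega_r$. For $k=r$ and $\alpha=\alpha_*$, it is a multiple of Lebesgue measure. When $\theta=0$,
$$\int(\mathcal Ge^{-\langle\zeta,\xi\rangle})e^{-\langle\zeta',\xi\rangle}d\mu=-\alpha\langle(\zeta+\zeta')^{-1},\zeta\circ\zeta'\rangle\det(\zeta+\zeta')^{-\alpha/2}.$$
This is symmetric in $\zeta,\zeta'$. By analytic continuation and Fourier inversion, $\mathcal G$ is $\mu$-symmetric on $C_c^\infty(J)$. Hence $\mathcal G\varphi$ vanishes on $\Omega_k$ whenever $\varphi$ does, and $\mathcal G$ restricts to $\Omega_k$. The restriction is elliptic because the covariance $4\ell(\xi)$ has range $J\circ\xi$. A nonzero $\theta$ adds a gradient drift.

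Let $\xi=\sum\lambda_ic_i$ be the spectral decomposition. Suppose that the nonzero eigenvalues $\lambda_1,\dots,\lambda_k$ are distinct. For $i,j\le k$, second-order perturbation of eigenvalues gives $\Gamma(\lambda_i,\lambda_j)=4\lambda_i\mathbf 1_{i=j}$ and
$$\mathcal G\lambda_i=\alpha-2\lambda_i\langle\theta,c_i\rangle+\beta\sum_{l\le r,\ l\ne i}\frac{\lambda_i+\lambda_l}{\lambda_i-\lambda_l}.$$
By (3.2) and continuity, everywhere on $\Omega_k$,
$$\mathcal G\sum_{i\le k}\log\lambda_i=\big(\alpha-2+\beta(r-2k+1)\big)\sum_{i\le k}\lambda_i^{-1}-2\sum_{i\le k}\langle\theta,c_i\rangle\ge-2\operatorname{tr}\theta.\tag{3.4}$$
So $F=\sum_{i\le k}(\lambda_i-\log\lambda_i)$ is a positive proper function on $\Omega_k$ with $\mathcal GF$ bounded above. This rules out killing.

(ii) For operators whose full symbols are affine in $\xi$, the full symbol of the commutator is exactly the Poisson bracket. Thus $\operatorname{ad}_{\mathcal G}u$ and $\operatorname{ad}^2_{\mathcal G}u$ have symbols
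$$4\langle\xi,u\circ z\rangle+\alpha\operatorname{tr}u\qquad\text{and}\qquad8\langle\xi,P(z)u\rangle+4\alpha\langle u,z\rangle.\tag{3.5}$$
The next bracket is $32\langle\xi,\ell(z)P(z)u-P(z,z^2)u\rangle=0$.

(iii) Put $\tau_t=\int_0^t\exp(-2s\theta)\,ds$. Solving the Riccati equation $z'=2z^2-2\theta\circ z$ and applying Itô's formula, we obtain for $\zeta\in\Omega_r$
$$\mathbb E_xe^{-\langle\zeta,X_t\rangle}=\big(\det\zeta\,\det(\zeta^{-1}+2\tau_t)\big)^{-\alpha/2}\exp\big(-\langle P(\exp(-t\theta))x,(\zeta^{-1}+2\tau_t)^{-1}\rangle\big).$$
Hence $P(\tau_t^{-1/2})X_t$ has the time-one law of the process with $\theta=0$ started from $P(\tau_t^{-1/2})P(\exp(-t\theta))x$. We may therefore assume $\theta=0$. Differentiating in $\zeta$ gives
$$x\,\mathbb E_xe^{-\langle\zeta,X_t\rangle}=\mathbb E_x\Big[\big(P(e+2t\zeta)X_t-\alpha t(e+2t\zeta)\big)e^{-\langle\zeta,X_t\rangle}\Big].$$
By (3.5) and uniqueness of Laplace transforms,
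$$\langle u,x\rangle\,q_t(x,\cdot)=\Big(u-t\operatorname{ad}_{\mathcal G}u+\tfrac{t^2}2\operatorname{ad}^2_{\mathcal G}u\Big)^{*}q_t(x,\cdot).$$
By (i), the operator on the right is a second-order operator on $\Omega_k$. Integrating against the prior proves the first claim.

When $k=r$, the integrated right side reads $P(e+2t\partial)(\xi p)-\alpha t(e+2t\partial)p$. Move $\xi$ past the derivatives using $\sum_iP(v,e_i)e_i=v\circ\sum_ie_i^2=\frac{\alpha_*}2v$. This gives (3.3). ∎

A *Gauss–Wishart process* is the product of a Gaussian process from Section 3.1 and finitely many independent Wishart processes. Either part may be absent. Its state space is $\mathbb M=\mathbb R^n\times\Omega$, where $\Omega=\prod_i\Omega_{k_i}$ lies in the direct sum $J$ of the simple algebras.

## 4. Classification

**Theorem 4.1.** *Let $X$ be reversible, and let $T:M\to\mathbb R^N$ be an injective immersion, such as $T(x)=x$ on a domain of $\mathbb R^d$. The following are equivalent.*

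*(a) $T$ admits a Tweedie formula of order two.*

*(b) There are a Gauss–Wishart process on a space $\mathbb M$ and a diffeomorphism $\Lambda=(y,\xi)$ from $M$ onto the complement of a closed polar subset of $\mathbb M$, such that $\Lambda(X)$ is a Doob transform of that process. Each component of $T$ is a polynomial of degree at most two in $y$ plus a linear function of $\xi$.*

*Moreover, $T$ admits a formula of order one if and only if (b) holds with no Wishart factor and with $T$ affine in $y$.*

Removing a closed polar set does not change the transition density. So (b) implies (a) by Sections 2 and 3. For the converse we determine in turn the diffusion coefficient, the drift and the state space.

Let $\mathcal D$ be the unital algebra of differential operators generated by $A$ and the components of $T$. Let $\mathcal A$ be the set of functions in $\mathcal D$. By Proposition 2.2 and Leibniz's rule, for each $D\in\mathcal D$ the order of $\operatorname{ad}_A^kD$ is bounded in $k$. Hence $\mathcal A\subset\bigcup_m\mathcal P_m$. The algebra $\mathcal A$ is closed under $\Gamma(f,g)=[[A,f],g]$. Put
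$$\mathcal Q=\mathcal A\cap\mathcal P_2,\qquad f\circ g=\tfrac14\Gamma(f,g).$$
The space $\mathcal Q$ contains the constants and the components of $T$. Its gradients therefore span every tangent space.

### 4.1. The Diffusion Coefficient

**Proposition 4.2.** *Suppose that an immersion $T$ admits a formula of order two. Reversibility is not assumed. Then there is a local isometry $\Lambda=(y,\xi):M\to\mathbb M$ into a Gauss–Wishart state space. The space $\mathcal Q$ consists of the sums of a polynomial of degree at most two in $y$ and a linear function of $\xi$.*

*Proof. Step 1: $\mathcal Q$ is a Jordan algebra.* For $f,g\in\mathcal P_2$, apply $\delta^2,\delta^3,\delta^4$ to $\{f,g\}=0$. This gives
$$\{\delta^2f,g\}+\{f,\delta^2g\}=-2\{\delta f,\delta g\},\quad \{\delta^2f,\delta g\}=-\{\delta f,\delta^2g\},\quad\{\delta^2f,\delta^2g\}=0.\tag{4.1}$$
Since $\Gamma(f,g)=\{\delta f,g\}$, it follows that
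$$\delta^2\Gamma(f,g)=\{\delta^2f,\delta g\},\qquad\delta^3\Gamma(f,g)=0.\tag{4.2}$$
So $\mathcal Q$ is closed under $\circ$.

Now take $g=\Gamma(f,f)$. Then $\delta g=\{\delta^2f,f\}$ and $\delta^2g=\{\delta^2f,\delta f\}$. The Jacobi identity and (4.1) give
$$\{\delta f,\delta g\}=\{f,\delta^2g\}+\{\delta^2f,g\}=-2\{\delta f,\delta g\}.$$
Hence the vector fields $\nabla f$ and $\nabla g$ commute. This is the Jordan identity.

*Step 2: the radical.* By Albert's structure theory [13, Chapter IV], $\mathcal Q$ has a largest nil ideal $\mathcal N$, and $\mathcal Q/\mathcal N$ is zero or unital. Lift the unit to an idempotent $\varepsilon$, taking $\varepsilon=0$ if the quotient is zero. The Peirce spaces of $\varepsilon$ satisfy $\mathcal Q_0+\mathcal Q_{1/2}\subset\mathcal N$, and the constants lie in $\mathcal Q_0$.

Let $f\in\mathcal N$. If the Jordan power $f^{2j}=\frac14|\nabla f^j|^2$ vanishes, then $f^j$ is constant and $f^{j+1}=0$. Repeating this gives $f^3=0$. Then $f^4=0$, so $f\circ f$ is constant. By polarization,
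$$\mathcal N\circ\mathcal N\subset\mathbb R.$$
If also $f\in\mathcal Q_1$, then $f\circ f\in\mathcal Q_1\cap\mathbb R=0$. So $f$ is constant, and hence zero. Thus $\mathcal N=\mathcal Q_0\oplus\mathcal Q_{1/2}$.

Next we use the identity
$$2\operatorname{Hess}f(\nabla g,\nabla g')=\Gamma(g,\Gamma(f,g'))+\Gamma(g',\Gamma(f,g))-\Gamma(f,\Gamma(g,g'))=16P(g,g')f.\tag{4.3}$$
Let $f\in\mathcal Q_j$ with $j\le\frac12$. The right side vanishes in each of the following cases.

- If $g,g'\in\mathcal N$, each term is a Jordan product with a constant.
- If $g,g'\in\mathcal Q_1$, it vanishes by (3.1).
- If $g\in\mathcal Q_1$ and $g'\in\mathcal Q_k$ with $k\le\frac12$, it is a constant. It also lies in $\mathcal Q_{1-j+k}$, whose index is positive.

Hence $\operatorname{Hess}f=0$ for all $f\in\mathcal N$.

Suppose that some $f\in\mathcal Q_0$ is nonconstant, and scale it so that $|\nabla f|=1$. Its pointwise square is then a nonzero idempotent in $\mathcal Q_0$, although $\mathcal Q_0$ is nil. So $\mathcal Q_0=\mathbb R$.

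Set $\rho=\varepsilon/2$ and $E=\nabla\rho$. The field $E$ acts by $2,1,0$ on $\mathcal Q_1,\mathcal Q_{1/2},\mathcal Q_0$. If $g,g'$ have eigenvalues $i,j$, then $E\,\Gamma(g,g')=(i+j-2)\Gamma(g,g')$. So (4.3) gives
$$\operatorname{Hess}\rho=\mathrm{Id}.\tag{4.4}$$

*Step 3: the chart.* Choose a basis $y_1,\dots,y_n$ of $\mathcal Q_{1/2}$ with orthonormal gradients, and let
$$J=\{u\in\mathcal Q_1:\Gamma(y_i,u)=0\text{ for all }i\}.$$
For $f\in\mathcal Q_1$ we have $\Gamma(y_i,f)=\sum_jc_{ij}y_j$, where $c_{ij}=\operatorname{Hess}f(\nabla y_i,\nabla y_j)$ is symmetric. Hence $f-\frac12\sum c_{ij}y_iy_j\in J$.

The space $J$ is a subalgebra, because the fields $\nabla y_i$ are parallel. Its unit is $e=\varepsilon-|y|^2$. If $\sum u_i\circ u_i=0$ in $J$, each $u_i$ is constant and hence zero. So $J$ is Euclidean.

Define $\xi:M\to J$ by $\langle u,\xi(x)\rangle=u(x)$. Since $\langle u^2,\xi\rangle=\frac14|\nabla u|^2\ge0$, self-duality places $\xi$ in the cone of squares. The space $\mathcal Q$ now has the stated form. In particular $T$ factors through $\Lambda=(y,\xi)$, which is therefore an immersion.

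The fields $\nabla y_i$ and $\nabla u$ span $TM$, and $\Lambda$ maps them to $\partial_{y_i}$ and $4u\circ\xi$. Their flows connect any two points of $M$, so $\xi(M)$ lies in a single orbit $\Omega$. Their images span the tangent space of $\mathbb R^n\times\Omega$, so $\Lambda$ is a local diffeomorphism. It preserves $\Gamma$ by construction. ∎

### 4.2. The Drift

From now on $X$ is reversible, so $A=\frac12\Delta-V$. Let $\mathcal G_0$ be the Gauss–Wishart generator on $\mathbb M$ with $\Theta=0$, all $\theta_i=0$, and $\alpha=\alpha_*$ in each factor of full rank. It is conjugate, by a positive function, to $\frac12\Delta-V_{\rm ref}$ for a smooth $V_{\rm ref}$.

**Proposition 4.3.** *There are $U\in\mathcal Q$ and real constants $a_i$ such that*
$$V=V_{\rm ref}+U+\sum_{i:\,k_i=r_i}a_i\operatorname{tr}\xi_i^{-1}.$$

*Proof. Step 1: a grading.* Say that an operator $D$ has *weight* $j$ if $[E,D]=jD$, and likewise for symbols. By (4.4), $\Delta$ has weight $-2$.

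On symbols, the operators $\iota=\{\cdot,\rho\}$, $\{\delta\rho,\cdot\}$ and $\delta$ form an $\mathfrak{sl}_2$-triple. The middle one measures weight. The raising operator $\iota$ differentiates in $\eta$ in the direction $E$.

The space $\mathcal A\cap\mathcal P_m$ is $E$-invariant and is killed by $\iota$. It therefore consists of highest weight vectors of the finite-dimensional module $\sum_{i\le m}\delta^i(\mathcal A\cap\mathcal P_m)$. Consequently $\mathcal A=\bigoplus_{j\ge0}\mathcal A_j$, where $\mathcal A_j\subset\mathcal P_j$ has weight $j$. In particular $\mathcal Q=\mathcal A_0\oplus\mathcal A_1\oplus\mathcal A_2$.

We have
$$[A,\rho]=E+\tfrac d2,\qquad\operatorname{ad}_A^2\rho-2A=(E+2)V.\tag{4.5}$$
So $(E+2)V\in\mathcal A$. Since $E+2$ is invertible on $\mathcal A$,
$$V=V_{-2}+V_0+V_1+\dots+V_\nu,$$
where $V_j\in\mathcal A_j$ for $j\ge0$ and $V_{-2}$ is a smooth function of weight $-2$. In Steps 2–4 we assume that $\nu\ge3$ and $V_\nu\neq0$, and we derive a contradiction.

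*Step 2: passing to a classical system.* Let $\delta_*=\{\frac12|\eta|^2-V_\nu,\cdot\}$. Suppose that $f=f_0+\dots+f_j$ with $f_i\in\mathcal A_i$, and that every $\operatorname{ad}_A^kf$ has order at most $m$. We claim that
$$\deg_\eta\delta_*^kf_j\le m\quad\text{for all }k.\tag{4.6}$$

Expand $\operatorname{ad}_A^kf$ into iterated commutators with $\frac12\Delta$ and the components of $-V$. A term containing $i$ components of $V$ has order at most $k-2i$. Its weight is at most $j-2k+i(\nu+2)$, with equality only if it uses $f_j$ and $V_\nu$ alone.

Consider the component of $\operatorname{ad}_A^kf$ of exactly that weight. Terms with fewer than $i$ components of $V$ do not contribute to it, and terms with more have lower order. So its symbol in order $k-2i$ is the part of $\delta_*^kf_j$ of degree $k-2i$.

Each weight component is a polynomial in $\operatorname{ad}_E$ applied to $\operatorname{ad}_A^kf$, so it has order at most $m$. This proves (4.6).

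*Step 3: $V_\nu$ is a polynomial in $(y,\xi)$.* Let $f=Q(y)+u$, with $u\in J$, be the weight-two part of a component of $T$. Since $T$ is an immersion, the gradients of the functions $u$ arising in this way span the tangent space of $\Omega$.

The part of $\delta_*^5f$ of degree three is $\delta^2R$, where
$$R=\delta\Gamma(f,V_\nu)+\{\delta^2f,V_\nu\}=\delta\Gamma(f,V_\nu)+2\operatorname{Hess}f(\nabla V_\nu,\eta).$$
So $\delta^2R=0$ by (4.6). The symbol $R$ has weight $\nu-2$ and lies in a finite-dimensional $\mathfrak{sl}_2$-module. It follows that $R=0$ if $\nu\ge4$, and that $\iota R=0$ if $\nu=3$.

Since $\operatorname{Hess}f(E,\cdot)=df$, we have $\iota R=(\nu+2)\Gamma(f,V_\nu)$. Hence $\Gamma(f,V_\nu)=0$ in both cases.

The commuting derivations $\Gamma(y_i,\cdot)$ of $\mathcal A$ lower weight. So we can write uniquely $V_\nu=\sum_\gamma y^\gamma v_\gamma$, where $v_\gamma\in\mathcal A_{\nu-|\gamma|}$ is killed by all of them.

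- If $\nu\ge4$, then $\operatorname{Hess}f(\nabla V_\nu,\cdot)=0$. Evaluating on the $\Omega$-component of $E$ gives $\Gamma(u,V_\nu)=0$. So every $v_\gamma$ is constant.
- If $\nu=3$, the term of degree zero in $y$ of $\Gamma(f,V_3)=0$ is $\Gamma(u,v_0)=0$. So $v_0$ is a constant of weight three, and hence zero. The other $v_\gamma$ belong to $\mathcal Q$.

*Step 4: a radial trajectory.* Extend $V_\nu$ to a weighted homogeneous polynomial on $\mathbb R^n\times J$. Let $(y_*,\xi_*)$ maximize $|V_\nu|$ on the compact set
$$\{(y,\xi)\in\mathbb R^n\times\overline\Omega:\ |y|^2+\operatorname{tr}\xi=1\},$$
and put $c=\nu V_\nu(y_*,\xi_*)\ne0$. Translations in $y$ and the flows of $\ell(u)$ preserve $\mathbb R^n\times\overline\Omega$. Differentiating $V_\nu/(2\rho)^{\nu/2}$ along them gives, at $(y_*,\xi_*)$,
$$\partial_yV_\nu=cy_*,\qquad\partial_\xi V_\nu\in\tfrac c2e+Z,\qquad Z=\ker\ell(\xi_*).$$
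Since $\xi_*$ is a square, $Z$ is the Peirce $0$-space of its support idempotent. In particular $Z$ is a subalgebra.

Consider the Hamiltonian system
$$y'=\eta,\qquad\eta'=\partial_yV_\nu,\qquad\xi'=4\xi\circ z,\qquad z'=-2z^2+\partial_\xi V_\nu$$
on $T^*(\mathbb R^n\times J)$. Over $\mathbb M$, its Hamiltonian depends only on the restriction of the covector to $T\mathbb M$. So it projects there to the flow of $\delta_*$.

The time derivatives of $\rho$ along this system are polynomials. By (4.6), there is an $m$ such that they all have degree at most $m$ in $(\eta,z)$ over $\Lambda(M)$. By analyticity and continuity, the same holds over $\mathbb R^n\times\overline\Omega$.

The system has solutions of the form
$$y=\varrho y_*,\quad\xi=\varrho^2\xi_*,\quad\eta=\varrho'y_*,\quad z\in\frac{\varrho'}{2\varrho}e+Z,\qquad\text{where }\varrho''=c\varrho^{\nu-1}.$$
We may start with zero $Z$-component. So every time derivative of $\varrho^2$, written as a polynomial in $(\varrho,\varrho')$, has degree at most $m$ in $\varrho'$. But the solution with $\varrho(0)=0$ and $\varrho'(0)=v$ is
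$$\varrho(t)=\sum_{i\ge0}b_i\,c^i\,v^{1+i(\nu-2)}t^{1+i\nu},$$
and the recursion for its coefficients shows that all $b_i>0$. The Taylor coefficients of $\varrho^2$ thus have unbounded degree in $v$, a contradiction. Hence $V=V_{-2}+U$ with $U\in\mathcal Q$.

*Step 5: the term of weight $-2$.* Let $A_0=\frac12\Delta-V_{-2}$. For $f\in\mathcal A_j$, put $D_k=\operatorname{ad}_{A_0}^kf$. This is the component of $\operatorname{ad}_A^kf$ of weight $j-2k$, so its order is at most some $m$ independent of $k$. Induction gives
$$[D_k,\rho]=k(j-k+1)D_{k-1}.$$
Commuting $D_{j+m+2}$ with $\rho$ a total of $m+1$ times gives zero. It also gives a nonzero multiple of $D_{j+1}$. So $D_{j+1}=0$.

For $f=y_i$, this says that $\partial_{y_i}V_{-2}=0$. For $u\in J$, it says that $\operatorname{ad}_{A_0}^3u=0$.

By Proposition 3.1(ii) and (4.5), $V_{\rm ref}$ has weight $-2$, and $\frac12\Delta-V_{\rm ref}$ has the same two properties. For either operator, the derivation of (4.2), with commutators in place of brackets, gives
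$$\operatorname{ad}^2\Gamma(u,v)=[\operatorname{ad}^2u,\operatorname{ad}v],\qquad u,v\in J.$$
The first commutators $\operatorname{ad}v$ agree for the two operators. The second commutators differ by the function
$$\Gamma(u,V_{-2}-V_{\rm ref})=:\langle u,\phi\rangle.$$
Subtracting the two identities gives $d\phi(v\circ\xi)=-v\circ\phi$. Taking Lie brackets extends this to $d\phi(Y\xi)=-Y^*\phi$ for all $Y\in\mathfrak g$. In particular, $Y\xi=0$ implies $Y^*\phi=0$.

Work at one point and in one simple factor. Write $\xi=gc$ with $g\in G$ and $c$ an idempotent, and let $\psi=g^*\phi$. Then $Yc=0$ implies $Y^*\psi=0$.

Suppose that $c=e$. All derivations kill $\psi$. Their group is transitive on primitive idempotents, so $\psi\in\mathbb Re$. Hence $\phi$ is a multiple of $\xi^{-1}$. The multiple is constant on $M$, because $\langle\phi,\xi\rangle$ has zero derivative along every field $v\circ\xi$ and every $\partial_{y_i}$.

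Suppose that $c\ne e$. Taking $Y=\ell(e-c)$ shows that $\psi\in J_1$. For $v\in J_{1/2}$, the element $Y=\frac12\ell(v)+[\ell(v),\ell(e-c)]$ kills $c$, and $Y^*\psi=v\circ\psi$. So $\psi\circ J_{1/2}=0$. In a simple algebra with $c\neq e$, half of each eigenvalue of $\psi$ in $J_1$ is an eigenvalue of $\ell(\psi)$ on $J_{1/2}$. Hence $\psi=0$.

Finally, $\operatorname{tr}\phi=2E(V_{-2}-V_{\rm ref})=-4(V_{-2}-V_{\rm ref})$. This completes the proof. ∎

### 4.3. The State Space

We now finish the proof of Theorem 4.1. Since $T$ is injective, so is $\Lambda$, and we regard $M$ as an open subset of $\mathbb M$. By Proposition 4.3, $V$ extends smoothly to $\mathbb M$. So far we have used only the expansion at $t=0$. The rest of the argument uses the exact formula.

*Step 1: $\mathcal D$ preserves $S_tC_c^\infty(M)$.* For each $t>0$ and $x\in M$, the functionals $\varphi\mapsto\partial^\gamma S_t\varphi(x)$ are linearly independent. Indeed, they are continuous on $L^2$, and $S_{t-s}$ has dense range. A linear relation at time $t$ would therefore hold at every time $s<t$, and on test functions at $s=0$.

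By Cramer's rule, the coefficients in Proposition 2.2(i) are smooth in $x$. So each component $f$ of $T$ satisfies $S_tf=D_tS_t$ for a differential operator $D_t$ with smooth coefficients. Symmetry of $S_t$ gives $fS_t\varphi=S_tD_t^*\varphi$. Together with $AS_t\varphi=S_tA\varphi$, this proves the claim.

*Step 2: $\mathbb M\setminus M$ is polar.* Let $\mathcal E(\varphi)=\int(\frac12|\nabla\varphi|^2+V\varphi^2)$, which is nonnegative on $C_c^\infty(M)$. Take smooth $\chi_1,\chi_2$ on $\mathbb M$, with $\chi_1$ compactly supported and $\chi_1^2+\chi_2^2=1$. For $\varphi\in C_c^\infty(M)$,
$$\mathcal E(\chi_1\varphi)\le\mathcal E(\chi_1\varphi)+\mathcal E(\chi_2\varphi)=\mathcal E(\varphi)+\tfrac12\int(|\nabla\chi_1|^2+|\nabla\chi_2|^2)\varphi^2.$$
Thus each element of the form domain, extended by zero, is a limit in $H^1_{\rm loc}(\mathbb M)$ of functions in $C_c^\infty(M)$. Its first derivatives are the extensions by zero of its derivatives on $M$. Its quasi-continuous version vanishes quasi-everywhere outside $M$ [7, Chapter 2].

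The operators $[A,f]=\nabla f+\frac12\Delta f$, for $f\in\mathcal Q$, belong to $\mathcal D$. They extend smoothly to $\mathbb M$, where their vector fields span every tangent space. By Step 1, applying any number of them to $S_t\varphi$ gives an element of the form domain.

So the extension of $S_t\varphi$ by zero lies in every $H^j_{\rm loc}(\mathbb M)$. It is therefore smooth, and it solves $\partial_t\psi=A\psi$ on all of $(0,\infty)\times\mathbb M$. If $\varphi\ge0$ is nonzero, the strong maximum principle makes this extension strictly positive. Since it vanishes quasi-everywhere on $\mathbb M\setminus M$, that set has zero capacity.

Hence $\mathbb M\setminus M$ is polar. By approximation, $\mathcal E\ge0$ on $C_c^\infty(\mathbb M)$.

*Step 3: the parameters.* Write $U=Q(y)+l(y)+\langle v,\xi\rangle+\text{const}$, with $Q$ a quadratic form and $l$ linear.

Dilate a normalized test function by $(y,\xi)\mapsto(Ry,R^2\xi)$ and let $R\to\infty$. Positivity of $\mathcal E$ forces $Q(y)+\langle v,\xi\rangle\ge0$ on $\mathbb M$. The closure of $\Omega$ contains $0$ and all primitive idempotents. So $Q\ge0$, and $v$ is a square.

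Translating a test function along $\ker Q$ shows that $l$ vanishes there. After a translation of $y$, we therefore have
$$U=\tfrac12|\Theta y|^2+\tfrac12\langle\theta^2,\xi\rangle+\text{const},$$
with $\Theta$ positive semidefinite and $\theta$ in the cone of squares.

Next we show that $a_i\ge0$. Product test functions show that, on the $i$th factor, the form
$$\int_{\Omega_r}\Big(\tfrac12\Gamma(\varphi,\varphi)+\big(a_i\operatorname{tr}\xi^{-1}+\langle v_i,\xi\rangle\big)\varphi^2\Big)d\xi$$
is bounded below by a multiple of $\int\varphi^2d\xi$. Let $\chi$ be a bump function around a boundary point of rank $r-1$. Near that point $\det\xi$ is a coordinate, and
$$\Gamma(\log\det\xi,\log\det\xi)=4\operatorname{tr}\xi^{-1}\asymp1/\det\xi.$$
Take $\varphi=\chi\cdot\omega(R^{-1}\log\det\xi)$, where $\omega$ is smooth, vanishes on $(-\infty,-2]$ and equals one on $[-1,\infty)$. As $R\to\infty$, the gradient term and $\int\varphi^2$ stay bounded, while $\int\varphi^2\operatorname{tr}\xi^{-1}\to\infty$. Hence $a_i=2\kappa_i^2$ for some $\kappa_i\ge0$.

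*Step 4: conclusion.* Set
$$h_0=\exp\Big(-\tfrac12y\cdot\Theta y-\tfrac12\langle\theta,\xi\rangle\Big)\prod_{i:\,k_i=r_i}(\det\xi_i)^{\kappa_i}.$$
By (3.4), $\mathcal G_0\log\det\xi_i=0$ in each factor of full rank. So $\mathcal G_0h_0/h_0=V-V_{\rm ref}+\text{const}$.

The operator $\mathcal G=\mathcal G_0+\Gamma(\log h_0,\cdot)$ is the Gauss–Wishart generator with parameters $\Theta$ and $\theta$, and with $\alpha=\alpha_*+4\kappa_i$ in the factors of full rank. It is conjugate to $A$ plus a constant. Hence $L=h^{-1}(\mathcal G-\lambda)h$ on $M$ for some $h>0$ and $\lambda\in\mathbb R$.

Exhausting $M$ by relatively compact domains shows that the two minimal kernels on $M$ are Doob transforms of each other. Together with Step 2, this proves (b).

If $T$ admits a formula of order one, its components lie in $\mathcal A\cap\mathcal P_1$, so they are affine in $y$. Since $T$ is an immersion, there is no Wishart factor. The converse is in Section 3.1. ∎

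### 4.4. Consequences

**Scalar models.** When $d=1$, the space $\mathbb M$ is $\mathbb R$ or $(0,\infty)$. So, up to coordinates and Doob transforms, the Gaussian and CIR families used in [15] exhaust Theorem 4.1.

**Curved state spaces.** By (4.4), the curvature tensor annihilates $E$, which is nonzero on a dense set. Suppose that $d\ge2$ and that all sectional curvatures are nonzero at some point. Then no immersion admits a formula of order two, whatever the drift. This applies to spheres, hyperbolic spaces and the Wright–Fisher simplex. It also applies to the Heston metric $(dx^2+dv^2)/v$, whose curvature is $-1/(2v)$. Affine coefficients alone are therefore not enough.

**A geometric statement.** The proof of Proposition 4.2 also works with $\mathcal Q=\mathcal P_2$. So if a connected Riemannian manifold has an immersion in which every geodesic is quadratic in arclength, it is locally isometric to some $\mathbb M$. For matrices, the metric on $\Omega_k$ is the Bures–Wasserstein metric, whose geodesics do have this property.

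## 5. Conclusion

Among reversible minimal diffusions, up to coordinates and Doob transforms, the score alone determines the denoiser only for Gaussian noise. The score and its Jacobian determine it exactly for Gauss–Wishart noise. The multivariate continuation of the Bessel-type models in [15] is thus diffusion on symmetric cones, with (3.3) in the role of Tweedie's formula.

Three questions remain open. For nonreversible processes we classified the diffusion coefficient but not the drift. We did not classify reflecting boundary conditions. We also did not classify multivariate formulae of order three or more.
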